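# Exact Minimax Risk and Rank Recovery in Nonparametric Matrix Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic images are often denoised by averaging neighboring frames and then shrinking singular values. Existing theory for this approach gives error bounds up to constant or logarithmic factors. In this paper, we determine the exact asymptotic minimax risk for estimating a low-rank matrix-valued regression function at a point under Gaussian noise. The result holds for every design, every convex symmetric smoothness class, every covariance between frames and every sublinear rank, provided the aspect ratio of the images is at most two. A linear smoother followed by a new closed-form shrinker attains the risk. The formula can fail at every larger aspect ratio. We also find the sharp signal threshold for rank consistency. Finally, we show that unknown smoothness and rank cost nothing asymptotically, and that neither does an arbitrary unknown covariance between frames.

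## 1. Introduction

### 1.1 Motivation

A calcium imaging experiment produces thousands of noisy frames, each with about $200\times200$ pixels. Hu et al. (2021) modeled such data as $p\times q$ matrix responses whose mean $g(x)$ is smooth in a covariate $x$ and has low rank at each $x$. They estimated $g(x_0)$ by soft-thresholding the singular values of a kernel average, and they proved a risk bound and a sufficient condition for rank consistency. They tuned the method by a Bayesian information criterion and left the adjustment for correlated noise as an open problem.

Three questions lie behind that work. Is information lost by smoothing first and using the matrix structure afterwards? How strong must a component be before it can be counted in the rank? Can the best tuning be found from the data?

### 1.2 Challenges and contributions

For $n$ frames, rank $r$, smoothness $\alpha$ and $s$ covariates, the bound of Hu et al. (2021) is at best of order $pqr\,n^{-2\alpha/(2\alpha+s)}$, which pixelwise smoothing already achieves. Sharper rates are known in related models. For example, Zhou (2019) obtained minimax rates up to logarithms under matrix completion sampling; Chen et al. (2024) bounded the error of kernel-weighted nuclear norm estimators under mixing noise; and Huang et al. (2026) extended this approach to tensors. These results identify neither the optimal procedure nor the threshold for rank consistency.

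Exact answers are hard to obtain even for a scalar response. There the modulus of continuity gives the pointwise minimax risk within a factor $1.25$ (Donoho, 1994), and linear smoothers can be improved upon (Sacks and Strawderman, 1982). For a single matrix of fixed rank, the optimal shrinker is known (Shabalin and Nobel, 2013; Gavish and Donoho, 2017). That theory does not apply after smoothing, because the bias is as large as the stochastic error, can have full rank, and can create spurious singular values.

Our contributions are as follows. First, we prove that the minimax risk is asymptotic to
$$R^*=\sup_{\theta>0}\ \omega(\theta\sqrt{rp})^2\,m(\theta).\tag{1}$$
Here $\omega$ is the modulus of continuity of the scalar problem, and $m$ is the error function of the rank-one spiked model. Smoothing followed by suitable shrinkage attains (1), so the two-step approach loses nothing. This holds for all designs and classes if and only if the limiting aspect ratio is at most two.

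Second, we show that the threshold for rank consistency is exactly $\omega\{(pq)^{1/4}\}$, at every aspect ratio.

Finally, we remove two obstacles familiar from scalar regression. These are the logarithmic price of unknown smoothness (Lepski, 1990; Brown and Low, 1996) and the confounding of trend with correlated noise (Hart, 1991).

## 2. Method

### 2.1 Model

We observe $Y_i=g(X_i)+E_i\in\mathbb R^{p\times q}$ for $i=1,\dots,n$, and we estimate $G=g(x_0)$. The points $x_0,X_1,\dots,X_n$ are fixed elements of an arbitrary set. At each pixel, the noise has covariance $\Sigma\in\mathbb R^{n\times n}$ across frames.

Smoothness is described by a class $\mathcal F$ of real functions. Let $\mathcal G$ be the set of all $g$ such that
$$\langle A,g(\cdot)\rangle\in\mathcal F\ \text{ whenever }\|A\|_F\le1,\qquad \operatorname{rank}g(x)\le r\ \text{ for all }x.$$
If $\mathcal F$ is a Hölder ball, the first condition says that $g$ is Hölder in the Frobenius norm. The singular subspaces may move with $x$. The minimax risk is
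$$R=\inf_{\hat g}\sup_{g\in\mathcal G}E\|\hat g-g(x_0)\|_F^2 .$$

Write $\mathbf f=\{f(X_i)\}_{i\le n}$ and $\|f\|_\Sigma^2=\mathbf f^T\Sigma^{-1}\mathbf f$. The modulus of continuity is
$$\omega(\epsilon)=\sup\{f(x_0):f\in\mathcal F,\ \|f\|_\Sigma\le\epsilon\}.$$
For weights $w\in\mathbb R^n$, put
$$b(w)=\sup_{f\in\mathcal F}|f(x_0)-w^T\mathbf f|,\qquad \tau(w)=(w^T\Sigma w)^{1/2},\qquad \nu(w)=\sqrt{rp}\,\tau(w).$$
Throughout, $W$ denotes a $p\times q$ matrix with independent $N(0,1/p)$ entries. Under Assumption 1 below,
$$\bar Y_w:=\sum_iw_iY_i=G+B_w+r^{-1/2}\nu(w)W,\qquad \|B_w\|_F\le b(w).\tag{2}$$

### 2.2 Minimax criterion

Let $q/p\to\gamma\in(0,1]$, and put $\theta_c=\gamma^{1/4}$ and $y_+=1+\sqrt\gamma$. For $\theta\ge\theta_c$ define
$$y(\theta)=\frac{\{(1+\theta^2)(\gamma+\theta^2)\}^{1/2}}{\theta},\qquad c(\theta)=\frac{\theta^4-\gamma}{\theta^3y(\theta)} .$$
For $0\le\theta\le\theta_c$ set $y(\theta)=y_+$ and $c(\theta)=0$. Then $y'=c$. The error function in (1) is $m=1-c^2$.

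For $\mu>1$ define
$$\xi_\mu(\theta)=\min\Big\{\frac{\mu\theta c(\theta)}{\mu-m(\theta)},\ \sqrt\mu\,\theta\Big\},\qquad C(\mu)=\sup_{\theta\ge0}\frac{\mu\theta^2m(\theta)}{\mu-m(\theta)} .$$
Our shrinker $\eta_\mu$ vanishes on $[0,y_+]$ and satisfies $\eta_\mu\{y(\theta)\}=\xi_\mu(\theta)$. As $\mu\to\infty$ it becomes the optimal shrinker for a single matrix. For finite $\mu$ it shrinks less, which compensates for the flattening of peaks by the smoother. The second term in the minimum limits the harm done by spurious singular values.

In place of squared bias plus variance, we use the criterion
$$\Psi(b,\nu)=\sup_{\theta\ge0}(b+\nu\theta)^2m(\theta).$$
Part (a) of the next proposition is due to Donoho (1994). The proof is in Section S2 of the Supporting Information.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(a) For every $\epsilon>0$, $\min_w\{b(w)+\epsilon\tau(w)\}=\omega(\epsilon)$.*

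*(b) If $\gamma\ge1/2$, then $\min_w\Psi\{b(w),\nu(w)\}=R^*$.*

*(c) If $\gamma\ge1/2$, $b\ge0$ and $\nu>0$, then $\Psi(b,\nu)=\min_{1<\mu\le4}\{\mu b^2+C(\mu)\nu^2\}$.*

> **Algorithm 1.**
>
> **Input:** the data, $x_0$, $\mathcal F$, $\Sigma$, $r$ and a small $\delta>0$.
>
> **Step 1:** Choose $w$ to minimize $\Psi\{b(w),\nu(w)\}$. Set $\bar Y=\bar Y_w$ and $b=b(w)$.
>
> **Step 2:** Set $\nu=\max\{\nu(w),\delta b\}$. Add independent $N[0,\{\nu^2-\nu(w)^2\}/(rp)]$ variables to the entries of $\bar Y$.
>
> **Step 3:** Choose $\mu\in(1,4]$ to minimize $\mu b^2+C(\mu)\nu^2$. Set $k=\lceil2r(1+b^2/\nu^2)\rceil$. Compute the ordered singular value decomposition $\sum_jy_j\hat u_j\hat v_j^T$ of $\sqrt r\,\bar Y/\nu$.
>
> **Output:** $\hat g=r^{-1/2}\nu\sum_{j\le k}\eta_\mu(y_j)\hat u_j\hat v_j^T$.

Step 2 is active only in degenerate problems where the bias dominates the noise.

### 2.3 Rank selection

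We use heavy smoothing to locate the singular subspaces and light smoothing to count the components within them.

First we clone the sample, as in Nemirovski (2000). Let $(E_i^*)$ be an independent copy of the noise, and set
$$Y_i'=Y_i+\delta E_i^*,\qquad Y_i''=Y_i-E_i^*/\delta.\tag{3}$$
These samples are independent, with noise covariances $(1+\delta^2)\Sigma$ and $(1+\delta^{-2})\Sigma$.

Let $k=\lceil\sqrt{rp}\,\rceil$. Let $w$ and $w'$ attain Proposition 1(a) at $\epsilon=(pq)^{1/4}$ and $\epsilon=\sqrt k$, respectively. Let $\hat U$ and $\hat V$ hold the top $k$ left and right singular vectors of $\sum_iw_iY_i'$. We define $\hat r$ as the number of singular values of $\hat U^T(\sum_iw_i'Y_i'')\hat V$ that exceed
$$\lambda=b(w')+3\{k(1+\delta^{-2})\}^{1/2}\tau(w').$$

## 3. Theory

All limits are taken as $p\to\infty$. The quantities $q,n,r,\Sigma,\mathcal F$ and the design may depend on $p$. We write $a\sim b$ when $a/b\to1$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\|A\|_2=\sigma_1(A)$.

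**Assumption 1.** The $pq$ noise series $(E_{1,jk},\dots,E_{n,jk})$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The class $\mathcal F$ is convex and symmetric, and $0<\omega(\epsilon)<\infty$ for $\epsilon>0$.

**Assumption 2.** We have $q\le p$, $q/p\to\gamma\in(0,1]$ and $1\le r=o(p)$.

**Assumption 3.** We have $\omega(\epsilon_p)=o\{\omega(\sqrt p)\}$ whenever $\epsilon_p=o(\sqrt p)$.

**Assumption 4.** The design is the regular grid in $[0,1]^s$, $x_0$ is a fixed interior point, and $\Sigma=\sigma^2I$. The class is $\mathcal F=\{f:|f(x)-f(x')|\le L\|x-x'\|^\alpha\}$, with $s$ and $\alpha\in(0,1]$ fixed. The bandwidth $h_0=\{\sigma^2rp/(nL^2)\}^{1/(2\alpha+s)}$ satisfies $h_0\to0$ and $nh_0^s\to\infty$.

Assumption 1 allows smoothness of any order, anisotropic and additive classes, irregular designs, boundary points and long-range dependence. Assumption 3 says that noise, rather than gaps in the design, limits the accuracy. It is needed only for rank consistency. Assumption 4 is used only for explicit constants and for adaptation to smoothness. We assume no eigengap, incoherence or bound on the singular values. All proofs are in the Supporting Information.

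**Theorem 1.** *Suppose that Assumptions 1–2 hold.*

*(1) For every $\gamma\in(0,1]$, $\liminf R/R^*\ge1$.*

*(2) If $\gamma\ge1/2$, then $R\sim R^*$. Algorithm 1, with $\delta\to0$ sufficiently slowly, has maximum risk $\{1+o(1)\}R^*$.*

*(3) For every $\gamma<1/2$, there are a design, a covariance and a class such that $\liminf R/R^*>1$ when $r=2$.*

The lower bound in part (1) uses only functions $g(x)=f(x)\Theta$ with a single matrix $\Theta$. The upper bound uses the rank constraint only at $x_0$. So for $\gamma\ge1/2$, all models between these two extremes have the same pointwise minimax risk. This includes tensor models whose singular subspaces do not move.

Let $\kappa=2\alpha/(2\alpha+s)$, let $K(u)=(1-\|u\|^\alpha)_+$ be the kernel of Sacks and Ylvisaker (1978), and let $v_K=\int K^2$. Let $\theta_*$ maximize $\theta^{2\kappa}m(\theta)$, and let $A_\kappa$ be the maximum.

**Corollary 1.** *Suppose that Assumptions 1, 2 and 4 hold and $\gamma\ge1/2$. Then*
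$$R\sim A_\kappa\,L^{2-2\kappa}\Big(\frac{\sigma^2rp}{nv_K}\Big)^{\kappa}.$$
*In Step 1 of Algorithm 1, one may use the Nadaraya–Watson weights with kernel $K$ and bandwidth $(\theta_*^2/v_K)^{1/(2\alpha+s)}h_0$. For $\gamma=1$,*
$$A_\kappa=\frac{(1-\kappa)^{1-\kappa}}{(1-\kappa/2)^{2-\kappa}},\qquad\theta_*^2=\frac{2-\kappa}{2-2\kappa}.$$

For square images that are Lipschitz in time, $A_\kappa\approx1.19$. Treating the $2rp$ degrees of freedom as linear coordinates would suggest $2^\kappa\kappa^\kappa(1-\kappa)^{1-\kappa}\approx0.84$, which is therefore unattainable.

We now turn to rank consistency. Let $\mathcal G(t)$ be the set of $g\in\mathcal G$ for which every nonzero singular value of $g(x_0)$ is at least $t$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let $\rho=\omega\{(pq)^{1/4}\}$ and fix $\varepsilon\in(0,1)$.*

*(1) With $\delta^2=\varepsilon/2$ in (3), $P\{\hat r=\operatorname{rank}g(x_0)\}\to1$ uniformly over $\mathcal G\{(1+\varepsilon)\rho\}$.*

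*(2) No estimator has this property over $\mathcal G\{(1-\varepsilon)\rho\}$.*

The threshold does not depend on $r$. If Assumption 4 holds with $r$ replaced by $1$, then Assumption 3 holds and
$$\rho\sim L^{1-\kappa}\{\sigma^2\sqrt{pq}/(nv_K)\}^{\kappa/2}.$$

Hu et al. (2021) impose smoothness entry by entry. In our notation this means $\sqrt{pq}\,g_{jk}\in\mathcal F$ for all $j,k$. That class is contained in $\mathcal G$ and contains the functions used to prove part (2). Theorem 2 is therefore sharp for it as well.

**Theorem 3.** *Suppose that Assumptions 1–2 hold and $\gamma\ge1/2$.*

*(1) If $\log n=o(p)$, there is an estimator, depending on none of $\alpha$, $L$ and $r$, whose maximum risk is $\{1+o(1)\}R$ whenever Assumption 4 holds.*

*(2) If $n=o(pq)$, there is an estimator $\hat g$, not depending on $\Sigma$, such that for every $\varepsilon>0$,*
$$\sup_{\Sigma\succ0}\ \sup_{g\in\mathcal G}P\{\|\hat g-g(x_0)\|_F^2>(1+\varepsilon)R(\Sigma)\}\to0 .$$
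*Here $R(\Sigma)$ is the minimax risk when $\Sigma$ is known.*

Part (2) needs neither stationarity nor mixing. The noise may be smoother in time than the signal, because low rank separates the two. The calcium data of Hu et al. (2021) have $q/p\approx0.91$ and $n/(pq)\approx0.065$.

## 4. Discussion

For nearly square images, smoothing followed by singular value shrinkage is asymptotically minimax at a point, once the shrinker accounts for the smoothing bias. The risk and the rank threshold depend on the design, the smoothness and the temporal correlation only through the scalar modulus $\omega$.

There are several limitations. The results are asymptotic, and they assume Gaussian noise that is independent across pixels. The problem of correlated noise is therefore settled only for correlation between frames. For entrywise smoothness, Theorem 1 gives only an upper bound. Theorem 3(2) holds in probability, and its estimator solves a nonconvex problem whose computation we have not studied.

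The exact risk remains open for $\gamma<1/2$ and for ranks proportional to $p$. In particular, our counterexample does not decide whether Corollary 1 extends to $\gamma<1/2$.

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition. Springer.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* **64**.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* **111**.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**.

Chen, Z., Yang, Y. and Yao, F. (2024). Dynamic matrix recovery. *J. Amer. Statist. Assoc.* **119**.

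Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**.

Gavish, M. and Donoho, D. L. (2017). Optimal shrinkage of singular values. *IEEE Trans. Inform. Theory* **63**.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**.

Hart, J. D. (1991). Kernel regression estimation with time series errors. *J. Roy. Statist. Soc. B* **53**.

Hu, W., Pan, T., Kong, D. and Shen, W. (2021). Nonparametric matrix response regression with application to brain imaging data analysis. *Biometrics* **77**. arXiv:1904.00495.

Huang, J. (2018). Mesoscopic perturbations of large random matrices. *Random Matrices Theory Appl.* **7**.

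Huang, Z., Chen, Z., Yao, F. and Yang, Y. (2026). Tensor recovery with heterogeneous mode structures. arXiv:2611.30435.

Husson, J. and Ko, J. (2022). Spherical integrals of sublinear rank. arXiv:2208.03642.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.

Luneau, C., Macris, N. and Barbier, J. (2020). High-dimensional rank-one nonsymmetric matrix decomposition: the spherical case. *IEEE Int. Symp. Inform. Theory*.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Nemirovski, A. (2000). *Topics in Non-parametric Statistics*. Saint-Flour lectures, Springer.

Sacks, J. and Strawderman, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III*.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6**.

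Shabalin, A. A. and Nobel, A. B. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. *J. Multivariate Anal.* **118**.

Zhou, F. (2019). Nonparametric estimation of low rank matrix valued function. *Electron. J. Statist.* **13**.

---

# Supporting Information

Section S1 proves the scalar inequalities behind the condition $\gamma\ge1/2$, and Section S2 proves Proposition 1. Section S3 collects lemmas on random matrices, which yield an oracle inequality in Section S4. Sections S5–S7 prove the theorems.

## S1. Curvature of the error function

Put $H(t)=1/m(\sqrt t)$, $z=t/\sqrt\gamma$ and $\chi=(1+\gamma)/\sqrt\gamma\ge2$. The condition $\gamma\ge1/2$ is equivalent to $\chi^2\le9/2$. We have $H=1$ for $z\le1$. For $z\ge1$, substitution gives
$$H=1+\frac{(z^2-1)^2}{D},\qquad D=\chi z^3+3z^2-1 .$$
Let $a_0=1-3/\chi^2\ge1/4$ and $a_1=1/(1+\gamma)$. For every $\gamma\in(0,1]$,
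$$H(t)>a_1t,\qquad H(t)=a_0+a_1t+\frac{9-2\chi^2}{\chi^3z}+O(z^{-2})\quad(t\to\infty).\tag{S1}$$
The expansion follows by long division. The inequality is clear for $z\le1$, and for $z\ge1$ we have $H-a_1t=\{(\chi^2-3)z^3+\chi z^2+z\}/(\chi D)$.

Thus $\theta^2m(\theta)$ has supremum and limit $1+\gamma$. It follows that $\Psi^{1/2}$ is monotone, homogeneous and subadditive on $[0,\infty)^2$, with
$$\max(b,\nu)\le\Psi(b,\nu)^{1/2}\le b+\sqrt2\,\nu.\tag{S2}$$

**Lemma 1.** *Let $\gamma\ge1/2$.*

*(a) The functions $H(t)$ and $m(\theta)^{-1/2}$ are convex, and $H(t)\ge a_0+a_1t$.*

*(b) For $\mu>1$, $\theta\ge0$ and $\xi=\xi_\mu(\theta)$,*
$$\Gamma(\theta):=\xi^2-\mu\theta^2+\frac{\{\mu\theta-\xi c(\theta)\}^2}{\mu-1}\le C(\mu).$$

*Proof.* (a) The function $H$ is continuously differentiable. For $z>1$,
$$D^3\frac{d^2H}{dz^2}=(18-4\chi^2)z^6+6\chi z^5+(12\chi^2-18)z^4+20\chi z^3+30z^2+6\chi z+2 .$$
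All coefficients are nonnegative, so $H$ is convex and lies above its asymptote. Each tangent $A+Bt$ has $B\ge0$ and $A\ge a_0$. Hence $m(\theta)^{-1/2}$ is a supremum of convex functions $(A+B\theta^2)^{1/2}$.

(b) We first show that $\theta c(\theta)$ is concave on $[\theta_c,\infty)$. Write $\theta=\theta_ce^u$, and put
$$v=2\cosh2u,\qquad d=2\sinh2u,\qquad P=v+\chi,\qquad T=v^2+2\chi v+4 .$$
Then $\theta c(\theta)=\theta_c\phi(u)$, where
$$\phi=dP^{-1/2},\qquad\phi'=TP^{-3/2},\qquad\phi''=d(T+4\chi^2-16)P^{-5/2}.$$
Concavity in $\theta$ means $\phi''\le\phi'$. This holds because $d(T+4\chi^2-16)\le v(T+2)\le(v+\chi)T$.

When $\xi=\mu\theta c/(\mu-m)$, direct calculation gives $\Gamma=\mu\theta^2m/(\mu-m)\le C(\mu)$. The remaining values of $\theta$ form the open set $\{c^2-\sqrt\mu\,c+\mu-1<0\}$. The quadratic is positive at $c=0$ and $c=1$, so this set has compact closure in $(\theta_c,\infty)$. On it,
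$$\Gamma=\frac{\mu}{\mu-1}\{\sqrt\mu\,\theta-\theta c(\theta)\}^2 .$$
The expression in braces is positive and convex. So on each component interval, $\Gamma$ is largest at an endpoint. At the endpoints the two formulas for $\xi$ agree, and hence $\Gamma\le C(\mu)$. ∎

## S2. Proof of Proposition 1

The modulus $\omega$ is concave and nondecreasing, and $\omega(\epsilon)\le b(w)+\epsilon\tau(w)$ for every $w$. Conversely, suppose that $\omega(\epsilon)\le b+\tau\epsilon$ for all $\epsilon>0$. Then $\tau\ge0$. The set $\{\tau(w)\le\tau\}$ is compact and convex, so the minimax theorem gives
$$\min_{\tau(w)\le\tau}b(w)=\sup_{f\in\mathcal F}\{f(x_0)-\tau\|f\|_\Sigma\}\le b.\tag{S3}$$
Applying this to a supporting line of $\omega$ proves (a).

For (b), the bound $\omega(\epsilon)\le b(w)+\epsilon\tau(w)$ gives $\Psi\{b(w),\nu(w)\}\ge R^*$. The concave function $\omega(\theta\sqrt{rp})$ lies below $\{R^*/m(\theta)\}^{1/2}$, which is convex by Lemma 1. So some affine function $b+\nu\theta$ lies between them. Then $\Psi(b,\nu)\le R^*$, and (S3) supplies $w$ with $b(w)\le b$ and $\nu(w)\le\nu$.

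For (c), note that $C(\mu)$ is the smallest $C$ such that $H(t)\ge1/\mu+t/C$ for all $t$. By the Cauchy–Schwarz inequality,
$$\sup_{t\ge0}\frac{(b+\nu\sqrt t)^2}{A+Bt}=\frac{b^2}A+\frac{\nu^2}B\qquad(A,B>0).\tag{S4}$$
Hence $\Psi(b,\nu)\le\mu b^2+C(\mu)\nu^2$ for all $\mu>1$.

Now let $b>0$ and write $\Psi=\Psi(b,\nu)$. The concave function $(b+\nu\sqrt t)^2$ lies below the convex function $\Psi H(t)$. So some $A+Bt$ lies between them, with $A,B>0$. Evaluating at $t=\sqrt\gamma$ shows that $\mu=\Psi/A>1$. Also $C(\mu)\le\Psi/B$, so (S4) gives $\mu b^2+C(\mu)\nu^2\le\Psi$.

Finally, (S1) and Lemma 1(a) give $C(\mu)=1+\gamma$ for $\mu\ge4$. This allows the restriction to $\mu\le4$, and it also covers $b=0$. ∎

## S3. Useful lemmas

We use two standard facts.

- The empirical law of the singular values of $W$ converges to a law with positive density on $(1-\sqrt\gamma,y_+)$. The extreme singular values converge to the endpoints (Bai and Silverstein, 2010).
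- For $M\ge l$, the singular values of an $M\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt M$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

The next lemma is from Benaych-Georges and Nadakuditi (2012, Section 3.1).

**Lemma 2.** *Fix $\theta\ge0$ and let $u,v$ be deterministic unit vectors. Then $\sigma_1(\theta uv^T+W)\to y(\theta)$ in probability. If $\theta>\theta_c$, the top singular vectors satisfy $\langle\hat u,u\rangle^2\langle\hat v,v\rangle^2\to c(\theta)^2$ in probability.*

We need this for a growing number of spikes of unrestricted size. Perturbations of growing rank were studied by Huang (2018). The following lemma perturbs only the noise, which makes it uniform in the spikes.

**Lemma 3 (Decoupling).** *Let $l=o(p)$, and let $(u_j)_{j\le l}$ and $(v_j)_{j\le l}$ be deterministic orthonormal systems. There is a random matrix $\tilde W$ with $\|\tilde W\|_2\le y_+$ and $\|W-\tilde W\|_2=o_p(1)$ such that the following holds with probability tending to one.*

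*The matrix $\tilde W$ is block diagonal with respect to orthogonal decompositions $\mathbb R^p=\bigoplus_{j=0}^l\mathcal U_j$ and $\mathbb R^q=\bigoplus_{j=0}^l\mathcal V_j$. For $j\ge1$, we have $u_j\in\mathcal U_j$ and $v_j\in\mathcal V_j$, and the triple formed by the $j$th block, $u_j$ and $v_j$ is an isometric copy of one deterministic triple $(J,e,e')$.*

*Moreover, let $(y_J,\hat e,\hat e')$ be the top singular triple of $J+\theta ee'^T$, and let $c_J=\langle\hat e,e\rangle\langle\hat e',e'\rangle$. The other singular values are at most $y_+$. For every sequence $\theta=\theta_p\ge0$,*
$$\max(y_J,y_+)=y(\theta)+o(1),\qquad\text{and}\qquad c_J=c(\theta)+o(\theta^{-2})\ \text{ if }\liminf\theta>\theta_c.\tag{S5}$$

*Proof.* By orthogonal invariance, we may use coordinates in which $W$ is diagonal with ordered entries, while $U=(u_j)$ and $V=(v_j)$ are independent uniform frames, independent of $W$.

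Fix $M$. Divide $\{1,\dots,q\}$ into consecutive sets $I_1,\dots,I_M$ of sizes $q/M+O(1)$, and let $I_0=\{q+1,\dots,p\}$. By the first standard fact, there are constants $\lambda_a\in[0,y_+]$ with
$$\max_{i\in I_a}|W_{ii}-\lambda_a|\le\epsilon_M+o_p(1)\qquad(1\le a\le M),$$
where $\epsilon_M\to0$ as $M\to\infty$. Let $\Lambda$ be the $p\times q$ diagonal matrix equal to $\lambda_a$ on $I_a$.

Let $U_a$ and $V_a$ consist of the rows indexed by $I_a$. Represent $U$ and $V$ as polar factors of Gaussian matrices. The second standard fact then gives, in spectral norm,
$$[U_a,V_a]^T[U_a,V_a]=M^{-1}\operatorname{diag}(\gamma I_l,I_l)+o_p(1),\qquad U_0^TU_0=(1-\gamma)I_l+o_p(1).$$
Change these blocks by $o_p(1)$ so that the identities hold exactly, taking $U_0'=0$ if $\gamma=1$. This gives orthonormal frames $U'$ and $V'$.

For each $j$, take the $j$th columns of the blocks $U_a'$ and $V_a'$, padded with zeros. Let $\mathcal U_j'$ be their span in $\mathbb R^p$, and let $\mathcal V_j'$ be the span in $\mathbb R^q$ of those with $a\ge1$. All these vectors are mutually orthogonal, and their lengths are deterministic and do not depend on $j$. The matrices $\Lambda$ and $\Lambda^T$ multiply them by $\lambda_a$, where $\lambda_0=0$. Hence $(\Lambda,U',V')$ has the required block structure, with the orthogonal complements as block $0$.

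Let $Q_1$ be the polar factor of $UU'^T+(I-UU^T)(I-U'U'^T)$. Then $Q_1U'=U$ and $\|Q_1-I\|_2=o_p(1)$. Define $Q_2$ in the same way from $V$. Set $\tilde W=Q_1\Lambda Q_2^T$, and let $M\to\infty$ slowly. This proves the block statement. The bound on the other singular values follows from interlacing.

For (S5), we may pass to subsequences. If $\theta$ converges, apply Lemma 2 at the limit. The perturbation bounds of Weyl and Wedin transfer its conclusions to $\theta u_1v_1^T+\tilde W$. The sign of $c_J$ is positive when $y_J>y_+$, because
$$y_J=\theta c_J+\hat e^TJ\hat e'.\tag{S6}$$

If $\theta\to\infty$, then $y_J=\theta+O(1)$, and the singular vector equations give
$$y_J^2(1-\langle\hat e,e\rangle^2)=\|(I-ee^T)J\hat e'\|^2,\qquad y_J^2(1-\langle\hat e',e'\rangle^2)=\|(I-e'e'^T)J^T\hat e\|^2 .$$
So $\hat e-e\to0$ and $\hat e'-e'\to0$, up to a common sign. Comparison with $W$ shows that $\|Je'\|^2\to1$, $\|J^Te\|^2\to\gamma$ and $e^TJe'\to0$. Hence $\theta^2(1-c_J^2)\to1+\gamma$, which is also the limit of $\theta^2m(\theta)$. Then (S6) gives $y_J=\theta+o(1)=y(\theta)+o(1)$. ∎

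Define the unitarily invariant norm $\|A\|_{(r)}=\{r^{-1}\sum_{j\le r}\sigma_j(A)^2\}^{1/2}$. It satisfies
$$\sigma_r(A)\le\|A\|_{(r)}\le\min(\|A\|_2,r^{-1/2}\|A\|_F),\qquad\|A\|_F^2\le\max(r,\operatorname{rank}A)\|A\|_{(r)}^2.\tag{S7}$$
We write $\eta(Y)$ for the result of applying $\eta$ to the singular values of $Y$.

**Lemma 4 (Stability).** *Let $\eta$ and $\phi$ be continuous on $[0,\infty)$. Suppose that $\eta(0)=0$, that $\eta(y)-y\to0$ as $y\to\infty$, and that $\phi$ has a finite limit at infinity. For arbitrary sequences of matrices:*

*(a) if $\|Y-\tilde Y\|_{(r)}\to0$, then $\|\eta(Y)-\eta(\tilde Y)\|_{(r)}\to0$;*

*(b) if $\|Y-\tilde Y\|_2\to0$, then $\|\phi\{(YY^T)^{1/2}\}-\phi\{(\tilde Y\tilde Y^T)^{1/2}\}\|_2\to0$.*

*Proof.* Let $\mathcal Y$ be the symmetric matrix with off-diagonal blocks $Y$ and $Y^T$ and zero diagonal blocks. Every $\psi\in C_0(\mathbb R)$ is a uniform limit of linear combinations of functions $(x-z)^{-1}$ with $z\notin\mathbb R$. The resolvent identity therefore gives, for each $\epsilon>0$,
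$$\|\psi(\mathcal Y)-\psi(\tilde{\mathcal Y})\|_{(r)}\le K_\epsilon\|\mathcal Y-\tilde{\mathcal Y}\|_{(r)}+\epsilon,$$
where $K_\epsilon$ depends only on $\psi$ and $\epsilon$. For (a), use the odd extension of $\eta(y)-y$. For (b), use the even extension of $\phi-\phi(\infty)$, with $r=1$. ∎

The shrinker $\eta_\mu$ satisfies these conditions, since $\xi_\mu(\theta)$ and $y(\theta)$ both equal $\theta+O(1/\theta)$ for large $\theta$.

## S4. A sharp oracle inequality

**Proposition 2.** *Suppose that Assumption 2 holds with $\gamma\ge1/2$, and that $\mu$ stays in a compact subset of $(1,\infty)$. Let $G$ and $B$ be deterministic, with $\operatorname{rank}G\le r$ and*
$$2r+\sqrt2\|B\|_F^2\le k=O(r).$$
*Let $Y=G+B+W+\Delta$, where $\Delta$ is any random matrix with $\|\Delta\|_{(r)}=o_p(1)$. Let $\hat G$ be obtained by applying $\eta_\mu$ to the top $k$ singular values of $Y$ and discarding the rest. Then*
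$$\|\hat G-G\|_F^2\le\mu\|B\|_F^2+C(\mu)r+o_p(r).$$
*If $\Delta=0$, the bound also holds in expectation, with remainder $o(r)$.*

*Proof.* The map $\mu\mapsto\eta_\mu$ is continuous in the supremum distance, and $C(\mu)$ is continuous. So we may take $\mu$ fixed and write $\eta=\eta_\mu$.

*Step 1: reduction to blocks.* Let $S=G+B$ have singular values $\theta_j$. Then $\sum_{j>r}\theta_j^2\le\|B\|_F^2$. Hence $k_0=\#\{j:\theta_j>\theta_c\}$ is at most $k-r$.

Choose $l$ with $l/r\to\infty$ and $l=o(p)$, so that $\theta_{l+1}\to0$. Take the first $l$ singular pairs $(u_j,v_j)$ of $S$. Add $r$ further orthonormal pairs, so that the two spans contain the column and row spaces of $G$. Apply Lemma 3 to these $l+r$ pairs, and put
$$\tilde Y=\sum_{j\le l}\theta_ju_jv_j^T+\tilde W .$$
Then $\|Y-\tilde Y\|_{(r)}=o_p(1)$, and $\tilde Y$ is block diagonal with blocks $\tilde Y_j$.

Let $\tilde G=\sum_{j=1}^{k_0}\eta(\tilde Y_j)$. By (S5), $\|\eta(\tilde Y)-\tilde G\|_2=o(1)$ and $\sigma_{k_0+1}(\tilde Y)\le y_++o(1)$. Weyl's inequality gives
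$$\sigma_{k+1}(Y)\le\sigma_{k_0+1}(\tilde Y)+\sigma_r(Y-\tilde Y)\le y_++o_p(1),$$
so $\|\hat G-\eta(Y)\|_2=o_p(1)$. Lemma 4(a) now gives $\|\hat G-\tilde G\|_{(r)}=o_p(1)$. Both matrices have rank $O(r)$, so (S7) yields $\|\hat G-\tilde G\|_F^2=o_p(r)$.

*Step 2: the loss of $\tilde G$.* Write $\xi_j,c_j,m_j$ for the values of $\xi_\mu,c,m$ at $\theta_j$. Note that $\xi_j=0$ for $j>k_0$.

The rank-one matrix $\eta(\tilde Y_j)$ has coefficient $\eta(y_J)c_J$ along $u_jv_j^T$. Its remainder has squared norm $\eta(y_J)^2(1-c_J^2)$. By (S5), these equal $\xi_jc_j+o(1)$ and $\xi_j^2m_j+o(1)$, uniformly in $j\le k_0$. When $\theta_j\to\theta_c$, this holds because all four quantities vanish in the limit.

The remainders lie in different blocks. They are orthogonal to each other and to every $u_iv_{i'}^T$, and hence to $G$. With $M=\sum_j\xi_jc_ju_jv_j^T$, we obtain
$$\|\hat G-G\|_F\le\Big(\|M-G\|_F^2+\sum_j\xi_j^2m_j\Big)^{1/2}+o_p(\sqrt r).$$

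*Step 3: a deterministic inequality.* Expanding the squares gives
$$\|M-G\|_F^2+\sum_j\xi_j^2m_j-\mu\|S-G\|_F^2=\sum_j(\xi_j^2-\mu\theta_j^2)+2\langle\mu S-M,G\rangle-(\mu-1)\|G\|_F^2 .$$
The matrix $\mu S-M$ has singular values $\mu\theta_j-\xi_jc_j$. Let $T$ index the $r$ largest of them. Since $G$ has rank at most $r$, von Neumann's trace inequality bounds the last two terms by
$$\sum_{j\in T}\frac{(\mu\theta_j-\xi_jc_j)^2}{\mu-1}.$$
For $j\notin T$ we use $\xi_j^2\le\mu\theta_j^2$. The right side of the expansion is therefore at most $\sum_{j\in T}\Gamma(\theta_j)$, which is at most $rC(\mu)$ by Lemma 1(b). This proves the bound in probability.

If $\Delta=0$, then $\hat G-G=(\hat G-Y)+W+B$, and
$$\|\hat G-Y\|_2\le\sup_y|\eta(y)-y|+\theta_c+\|W\|_2 .$$
By (S7), $r^{-1}\|\hat G-G\|_F^2$ is at most a constant times $1+\|W\|_2^2$. It is therefore uniformly integrable, which gives the bound in expectation. ∎

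## S5. Proof of Theorem 1

The following bound is known for rank one (Miolane, 2017; Luneau et al., 2020). Husson and Ko (2022) treat symmetric models of sublinear rank. We give a direct proof for our setting.

**Lemma 5.** *Suppose that Assumption 2 holds. Let $\Theta=UV^T$, where $U$ and $V$ are uniform frames with $r$ columns, and $U,V,W$ are independent. Fix $\theta>0$ and let $Y=\theta\Theta+W$. Then*
$$E\|\Theta-E(\Theta\mid Y)\|_F^2\ge r\{m(\theta)-o(1)\}.$$

*Proof.* Let $Y=\sum_i\sigma_i(Y)\hat u_i\hat v_i^T$ and $d_i=\hat u_i^T\Theta\hat v_i$.

The posterior mean is a positive multiple of the gradient of $F(Y)=\log E_\Theta\exp(p\theta\langle\Theta,Y\rangle)$. This function is convex and orthogonally invariant. So $\langle\nabla F(Y),O_1YO_2-Y\rangle\le0$ for all orthogonal $O_1,O_2$. By the equality case of von Neumann's inequality,
$$E(\Theta\mid Y)=\sum_i\beta_i\hat u_i\hat v_i^T,\qquad\beta_1\ge\beta_2\ge\dots\ge0 .$$
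Here $\beta_i=E(d_i\mid Y)\le1$. Also $\sum_i\beta_i\le r$, by convexity of the nuclear norm. For a fixed positive integer $K$, it follows that
$$\sum_i\beta_i^2\le\beta_1\sum_{i\le Kr}\beta_i+r/K.\tag{S8}$$

Interlacing gives $\sigma_{Kr}(Y)\ge\sigma_{(K+1)r}(W)\to y_+$. Together with Lemma 3, this shows that $\sigma_i(Y)\to y(\theta)$ uniformly for $i\le r$, and $\sigma_i(Y)\to y_+$ uniformly for $r<i\le Kr$. Both limits hold in probability.

For each $k$, the sum $\sum_{i\le k}\sigma_i(\theta\Theta+W)$ is convex in $\theta$, with subgradient $\sum_{i\le k}d_i$. When convex functions converge pointwise to a differentiable limit, their subgradients converge to its derivative. Since $y'=c$, we get
$$d_1\to c(\theta),\qquad r^{-1}\sum_{i\le Kr}d_i\to c(\theta)$$
in probability. Both variables are bounded by one in absolute value. So their conditional means $\beta_1$ and $r^{-1}\sum_{i\le Kr}\beta_i$ converge to $c(\theta)$ in $L^1$.

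The Bayes risk equals $r-E\sum_i\beta_i^2$. Apply (S8), and let $p\to\infty$ and then $K\to\infty$. ∎

The bound persists if the signal strength is a sequence with upper limit at most $\theta$. This is because adding noise cannot lower the Bayes risk, and $m$ is continuous.

**Proof of part (1).** The modulus is nondecreasing and $\omega(\epsilon)/\epsilon$ is nonincreasing. The function $m$ is continuous and positive, and $\theta^2m(\theta)\to1+\gamma$. So for each $\varepsilon>0$ there is a finite set $\mathcal T\subset(0,\infty)$, not depending on $\omega$, such that
$$R^*\le(1+\varepsilon)\max_{\theta\in\mathcal T}\omega(\theta\sqrt{rp})^2m(\theta).\tag{S9}$$
It therefore suffices to treat a fixed $\theta$.

Choose $f\in\mathcal F$ with $\|f\|_\Sigma\le\theta\sqrt{rp}$ and $f(x_0)\sim\omega(\theta\sqrt{rp})$. Use the prior $g=r^{-1/2}f\Theta$, which is supported on $\mathcal G$. If $\|f\|_\Sigma=0$, the data carry no information. Otherwise a sufficient statistic for $\Theta$ is
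$$\frac{\sum_i(\Sigma^{-1}\mathbf f)_iY_i}{\sqrt p\,\|f\|_\Sigma}=\frac{\|f\|_\Sigma}{\sqrt{rp}}\,\Theta+W .$$
Lemma 5 gives $R\ge f(x_0)^2\{m(\theta)-o(1)\}$. ∎

**Proof of part (2).** Fix $\delta$ in Algorithm 1, so that $b/\nu\le1/\delta$. By Proposition 1(c) and (S2), $C(\mu)$ is bounded. Since $C(\mu)\ge\sqrt\gamma/(\mu-1)$, the parameter $\mu$ stays away from $1$.

By (2), Proposition 2 applies to $\sqrt r\,\bar Y/\nu$ along every sequence $g\in\mathcal G$, with $\|B\|_F^2\le rb^2/\nu^2$. Hence
$$\sup_{g\in\mathcal G}E\|\hat g-G\|_F^2\le\mu b^2+C(\mu)\nu^2+o(\nu^2)=\{1+o(1)\}\Psi(b,\nu).$$
By subadditivity, (S2) and Proposition 1(b), we have $\Psi(b,\nu)\le(1+2\delta)^2R^*$. Let $\delta\to0$ slowly, and combine with part (1). ∎

**Proof of part (3).** Take $n=1$, $\Sigma=1/p$, $r=2$ and $\mathcal F=\{f:|f(x_0)-f(X_1)|\le b\}$ on a two-point domain. Then $\omega(\epsilon)=b+\epsilon/\sqrt p$ and $R^*=2\Psi(b/\sqrt2,1)$.

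Consider the prior
$$g(X_1)=\theta uv^T+T,\qquad g(x_0)=(\theta+b)uv^T+T,\qquad T=(Me_1+\zeta)(e_1+\zeta'/M)^T .$$
The vectors $u,v,\zeta,\zeta'$ are independent and have first coordinate zero. Subject to this, $u$ and $v$ are uniform unit vectors, while $\zeta$ and $\zeta'$ are standard Gaussian.

Subtract the known term $Me_1e_1^T$, and let $M\to\infty$ with $p$ fixed. By Fatou's lemma, $R$ is at least the Bayes risk of the problem without the term $\zeta\zeta'^T/M$. That problem splits into two independent parts. The first row and column contribute $(p+q-2)/(p+1)\to1+\gamma=\Psi(0,1)$. By Lemma 5, the remaining block contributes at least $(b+\theta)^2m(\theta)-o(1)$.

Put $Q(b)=\{\Psi(b,1)-\Psi(0,1)\}/b^2$. Optimizing over $\theta$ gives
$$\liminf R-R^*\ge b^2\{Q(b)-Q(b/\sqrt2)\}.$$

Since $\gamma<1/2$, (S1) gives a point $t>0$ with $H(t)<a_0+a_1t$. For $b_0=a_0/(a_1\sqrt t)$ we have
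$$\Psi(b_0,1)>\frac{(b_0+\sqrt t)^2}{a_0+a_1t}=\frac{b_0^2}{a_0}+\frac1{a_1},$$
so $Q(b_0)>1/a_0$.

On the other hand, let $0<a<a_0$. Then $H(t)\ge a+a_1t$ for all $t$ beyond some $t_0$. By (S4), those $t$ contribute at most $b^2/a+1/a_1$ to the supremum defining $\Psi(b,1)$. For small $b$, the values $t\le t_0$ contribute less than $1/a_1$, because $H(t)>a_1t$. Thus $\limsup_{b\to0}Q(b)\le1/a_0$.

Hence $Q(b)>Q(b/\sqrt2)$ for some $b=2^{-j/2}b_0$. ∎

**Proof of Corollary 1.** If $f\in\mathcal F$ and $f(x_0)=a>0$, then
$$|f(X_i)|\ge f_i:=(a-L\|X_i-x_0\|^\alpha)_+ .$$
This bound is attained in $\mathcal F$. So $\omega(\epsilon)=a$ exactly when $\sum_if_i^2=\sigma^2\epsilon^2$.

Write $a=Lh^\alpha$, with $h$ of the same order as $h_0$. Riemann sums give $\sum_if_i^2\sim a^2nh^sv_K$. Therefore, for fixed $\theta$,
$$\omega(\theta\sqrt{rp})^2\sim\theta^{2\kappa}L^{2-2\kappa}\{\sigma^2rp/(nv_K)\}^\kappa .$$
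With (S9), this gives the formula for $R$. With $r=1$, it also gives the statements about $\rho$ after Theorem 2.

Now take the stated bandwidth and $w_i=f_i/\sum_jf_j$. Since $\int K^2/\int K=\kappa$, we get $b(w)\sim(1-\kappa)a$ and $\nu(w)\sim\kappa a/\theta_*$. The line $1-\kappa+\kappa\theta/\theta_*$ is tangent at $\theta_*$ to the convex function $\{m(\theta_*)/m(\theta)\}^{1/2}$. Hence $\Psi\{b(w),\nu(w)\}\sim a^2m(\theta_*)\sim R^*$, as required.

For $\gamma=1$, we have $m(\theta)=2\theta^{-2}-\theta^{-4}$ when $\theta\ge1$. Elementary maximization gives $\theta_*$ and $A_\kappa$. ∎

## S6. Rank consistency: proof of Theorem 2

**Proof of part (1).** Rescale so that $\rho=1$. Write
$$Y=\sum_iw_iY_i'=S+tW,\qquad S=G+B_w,\qquad t=\{p(1+\delta^2)\}^{1/2}\tau(w).$$
Then $b(w)+\theta_ct\le1+\varepsilon/4+o(1)$. Passing to a subsequence, we may assume $t\to t_0\ge0$.

Let $\mathcal P=\{j:\sigma_j(S)>\theta_ct+\varepsilon/4\}$, and let $\Pi$ project onto the corresponding left singular vectors $u_j$ of $S$. Then
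$$\|(I-\Pi)G\|_2\le b(w)+\theta_ct+\varepsilon/4\le1+\varepsilon/2+o(1).$$
A unit vector $u$ in the column space of $G$ equals $Gx$ for some $x$ with $\|x\|\le1/(1+\varepsilon)$. So $\|\Pi u\|\ge\delta_0$ for a constant $\delta_0>0$.

Construct $\tilde Y$ as in Step 1 of Proposition 2, with noise $t\tilde W$. Then $\|Y-\tilde Y\|_2=o_p(1)$. There are constants $\delta_1,\delta_2>0$ with the following property. For each $j\in\mathcal P$, the top singular value of block $j$ exceeds $t_0y_++2\delta_1$, and its left singular vector $\tilde u_j$ satisfies $|\langle\tilde u_j,u_j\rangle|\ge\delta_2$. This follows from (S5) if $t_0>0$, and from Weyl's and Wedin's bounds if $t_0=0$.

Let $\phi$ be continuous with values in $[0,1]$, equal to $0$ below $t_0y_++\delta_1$ and to $1$ above $t_0y_++2\delta_1$. Since $k-r\to\infty$, we have $\sigma_{k+1}(S)\to0$. Hence $\sigma_{k+1}(Y)\le t_0y_++o_p(1)$. So $\hat U\hat U^T\succeq\phi\{(YY^T)^{1/2}\}$ with probability tending to one.

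The vector $u$ lies in the span of the decoupled system, so $\langle\tilde u_j,u\rangle=\langle\tilde u_j,u_j\rangle\langle u_j,u\rangle$. Lemma 4(b) then gives, uniformly in $u$,
$$\|\hat U^Tu\|^2\ge\sum_{j\in\mathcal P}\langle\tilde u_j,u\rangle^2-o_p(1)\ge\delta_0^2\delta_2^2-o_p(1).$$
The same argument applies to $\hat V$. With probability tending to one, $\hat U^TG\hat V$ therefore has the same rank as $G$, and its nonzero singular values are bounded away from zero.

The second sample is independent of $(\hat U,\hat V)$. So the matrix defining $\hat r$ is within $\lambda$ of $\hat U^TG\hat V$ in spectral norm, with probability at least $1-2e^{-k/2}$. By Assumption 3, $\lambda=O\{\omega(\sqrt k)\}=o(1)$. Weyl's inequality completes the proof. ∎

**Proof of part (2).** We use the second moment method, as in Banks et al. (2018). Scaling a nearly extremal function gives $f\in\mathcal F$ with
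$$f(x_0)\ge(1-\varepsilon)\rho,\qquad\|f\|_\Sigma\le(1-\varepsilon/2)(pq)^{1/4}.$$
Let $g=fuv^T$, where $\sqrt p\,u$ and $\sqrt q\,v$ are independent vectors of random signs. Let $(u',v')$ be an independent copy. The likelihood ratio of this mixture against $g=0$ has second moment
$$E\exp\{\|f\|_\Sigma^2\langle u,u'\rangle\langle v,v'\rangle\}\le E\exp\Big\{\frac{\|f\|_\Sigma^4\langle u,u'\rangle^2}{2q}\Big\}\le\Big(1-\frac{\|f\|_\Sigma^4}{pq}\Big)^{-1/2},$$
which is bounded.

Suppose that an estimator is consistent at $g=0$. Then the event that it returns rank one has vanishing probability at $g=0$. By the Cauchy–Schwarz inequality, this event also has vanishing probability under the mixture, where the true rank is one. ∎

## S7. Adaptation: proof of Theorem 3

**Proof of part (1).** Let $\ell=10\log(np)$, and use (3) with $\delta=(\ell/p)^{1/4}\to0$.

From the first sample, form Nadaraya–Watson averages with kernel $(1-\|u\|^{\alpha'})_+$ and bandwidth $h$. Rescale each by its known noise level, apply $\eta_\mu$ to the top $k$ singular values, and scale back. Let the parameters range over
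$$\alpha'\in p^{-1}\mathbb Z\cap(0,1],\quad h\in(np)^{-1}\mathbb Z\cap(0,1],\quad\mu\in p^{-1}\mathbb Z\cap(1,4],\quad1\le k\le q,$$
omitting empty windows. This gives at most $3np^4$ candidates $\hat g_a$. By Proposition 2 and the proof of Corollary 1, one of them has maximum risk $\{1+o(1)\}R$.

Define the seminorm $|M|_\bullet=\max_A|\langle A,M\rangle|$, where $A$ runs over the differences of distinct candidates, normalized to unit Frobenius norm. For a pilot matrix $T$, let $\hat g$ be the candidate nearest to $T$ in Frobenius norm. For every $a$,
$$\|\hat g-G\|_F^2-\|\hat g_a-G\|_F^2\le2\langle\hat g-\hat g_a,T-G\rangle\le2\|\hat g-\hat g_a\|_F\,|T-G|_\bullet .$$
The triangle inequality then gives
$$\|\hat g-G\|_F\le\|\hat g_a-G\|_F+2|T-G|_\bullet .$$
It remains to find a pilot with $E|T-G|_\bullet^2=o(R)$.

We use a rule of the type of Goldenshluger and Lepski (2011). Let $T_j$ be the mean of $Y_i''$ over the $j$ design points nearest to $x_0$. Put
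$$\lambda_j=\sigma\{2\ell(1+\delta^{-2})/j\}^{1/2},\qquad D_j=\max_{i\le j}(|T_j-T_i|_\bullet-2\lambda_i)_+ .$$
Take $T=T_{\hat\jmath}$, where $\hat\jmath$ minimizes $D_j+2\lambda_j$.

Let $b_j$ be $L$ times the $\alpha$th power of the distance from $x_0$ to the $j$th nearest point. Let $\zeta=\max_j(|T_j-ET_j|_\bullet-\lambda_j)_+$. Then $|T_j-G|_\bullet\le b_j+\lambda_j+\zeta$, and so $D_j\le2b_j+2\zeta$. The choice of $\hat\jmath$ gives $|T-T_j|_\bullet\le2(D_j+2\lambda_j)$. Hence, for every $j$,
$$|T-G|_\bullet\le5(b_j+\lambda_j+\zeta).$$

For standard normal $Z$ and $x\ge0$, we have $E(|Z|-x)_+^2\le e^{-x^2/2}$. Conditioning on the first sample and summing over $j$ and $A$ gives
$$E\zeta^2\le9n^3p^8\sigma^2(1+\delta^{-2})e^{-\ell}=o(\sigma^2/n)=o(R).$$
Finally, take $j=\lceil\epsilon nh_0^s\rceil$ with $\epsilon\to0$ slowly. The risk $R$ has the order of $L^2h_0^{2\alpha}=\sigma^2rp/(nh_0^s)$, and $\ell\delta^{-2}=\sqrt{\ell p}=o(p)$. So $b_j^2+\lambda_j^2=o(R)$. ∎

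**Proof of part (2).** Let $d=\lceil\{(n+rp)pq\}^{1/4}\rceil$. Then $d=o(p)$ and $n+rp=o(d^2)$. Choose two disjoint sets of $d$ rows uniformly at random. Their intersections with the first $d$ columns form two blocks, $\Omega_1$ and $\Omega_2$. For $a=1,2$, define
$$\hat\nu_a(w)=\frac{\sqrt{rp}}d\min_{\operatorname{rank}A\le r}\big\|\bar Y_w|_{\Omega_a}-A\big\|_F .$$

*Step 1: uniform estimation of the noise level.* Let $Z_w$ be the restriction of $\sum_iw_iE_i$ to $\Omega_a$. It is the image of $\Sigma^{1/2}w$ under a $d^2\times n$ standard Gaussian matrix. So $\|Z_w\|_F=d\,\tau(w)\{1+o_p(1)\}$, uniformly in $w$.

The Sudakov–Fernique comparison (Chevet's inequality) gives
$$E\sup\{\langle Z_w,A\rangle:\tau(w)=1,\ \|A\|_F=1,\ \operatorname{rank}A\le2r\}\le\sqrt n+2\sqrt{2rd}=o(d).$$
Hence the distance from $Z_w$ to the matrices of rank at most $2r$ is also $d\,\tau(w)\{1+o_p(1)\}$. Since $G$ has rank at most $r$, the minimum defining $\hat\nu_a(w)$ lies between this distance and $\|Z_w\|_F$, up to an error $b(w)$. Therefore, uniformly in $w$ with $b(w)<\infty$,
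$$|\hat\nu_a(w)-\nu(w)|\le o_p(1)\{b(w)+\nu(w)\}.\tag{S10}$$

Let $\hat w_a$ minimize $\Psi\{b(w),\hat\nu_a(w)\}$ up to a factor $1+1/p$. By (S2), (S10) and Proposition 1(b),
$$\Psi\{b(\hat w_a),\nu(\hat w_a)\}=\{1+o_p(1)\}R^*.\tag{S11}$$

*Step 2: the estimator.* Let $\bar Y$ equal $\bar Y_{\hat w_1}$ outside $\Omega_1$ and $\bar Y_{\hat w_2}$ on $\Omega_1$. Fix $\delta$. Run Algorithm 1 from its second step, with $b=b(\hat w_1)$ and with $\hat\nu_1(\hat w_1)$ in place of $\nu(w)$.

Let $\nu$ be the level that the algorithm uses. Let $\nu'$ be the true level outside $\Omega_1$ after noise is added, so that $\nu'^2=\nu(\hat w_1)^2+\nu^2-\hat\nu_1(\hat w_1)^2$. By (S10) and $\nu\ge\delta b$, we have $\nu'/\nu\to1$ in probability. By (S11) and (S2), $\nu'^2$ has the same order as $R^*$.

Condition on $\Omega_1$ and the data in it. After noise is added, we can write
$$\bar Y=G+B+r^{-1/2}\nu'(W+\Delta).$$
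Here $B$ is $B_{\hat w_1}$ with its entries in $\Omega_1$ set to zero, and $W$ is completed by fresh noise on $\Omega_1$. The matrix $\Delta$ is supported on $\Omega_1$. After multiplication by $r^{-1/2}\nu'$, it consists of the following terms.

- The noise of $\bar Y_{\hat w_2}$, minus the fresh noise. These are conditionally Gaussian $d\times d$ matrices, with spectral norm $O_p[\{dR^*/(rp)\}^{1/2}]$.
- The bias of $\bar Y_{\hat w_2}$ on $\Omega_1$. Given $\Omega_2$ and the data in it, each row meets $\Omega_1$ with probability at most $d/(p-d)$. So this term has squared Frobenius norm $o_p(R^*)$.

By (S7), $\|\Delta\|_{(r)}=o_p(1)$.

Using $\nu$ in place of $\nu'$ replaces $\eta_\mu(y)$ by $t\eta_\mu(y/t)$, where $t\to1$ in probability. This changes the shrinker by $o_p(1)$ uniformly in $y$. Proposition 2, applied conditionally, now gives
$$\|\hat g-G\|_F^2\le\{1+o_p(1)\}\Psi(b,\nu)\le\{(1+2\delta)^2+o_p(1)\}R^* .$$
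Every remainder is uniform in $\Sigma$ and $g$. We may therefore let $\delta\to0$ at a rate that depends on neither. Theorem 1 gives $R^*\sim R(\Sigma)$ uniformly in $\Sigma$, which completes the proof. ∎
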